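# Minimax Density Estimation in the Cut Norm: Convex Bodies, Log-Concave Densities, and a Transition in Dimension 21

Claude

*Autonomous unpublished manuscript*

## Abstract

Szemerédi partitions approximate a function in the *cut norm*, which measures the largest error over all measurable product sets. We ask how fast a non-smooth density can be estimated in this norm. We answer the question, up to logarithmic factors, for two classes of bounded densities on $[0,1]^D$, $D\ge2$. For uniform densities on convex bodies, the minimax rate is $n^{-\gamma_D}$ with $\gamma_D=(5D+18)/(14D+14)$. For log-concave densities, it is $n^{-2/5}$ when $D\le 20$ and $n^{-\gamma_D}$ when $D\ge21$. Both exponents exceed $5/14$ in every dimension, whereas the optimal $L^1$ exponents tend to zero. The upper bounds rest on a compression lemma for product functions restricted to flat patches. The lower bound hides signs in the unobservable slopes of a convex surface.

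## 1 Introduction

In density estimation, one recovers a density $f^*$ on $[0,1]^D$ from independent observations
$$X_1,\dots,X_n\sim f^*.$$
Many natural densities have jumps or kinks. To handle them, Imaizumi, Maehara and Yoshida [13] proposed histograms built on *Szemerédi partitions*. These partitions exist for every bounded function, and they approximate it in the cut norm
$$\|g\|_\square:=\sup_{T_1,\dots,T_D}\Big|\int_{T_1\times\cdots\times T_D}g\Big|,$$
where the $T_d$ are arbitrary measurable sets.

The analysis in [13] concerns the $L^1$-loss, and it states a logarithmic rate for all bounded densities. However, the regularity lemma controls only the cut norm. Moreover, no uniform rate exists on that class in either norm. The minimax $L^1$ risk over univariate densities on $[0,1]$ bounded by $2$ does not tend to zero [4], and the cut norm dominates half the $L^1$ norm of each marginal. Some structural assumption is therefore necessary.

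This leaves a natural question: *for structured non-smooth densities, what is the statistical efficiency in the cut norm itself?* We study log-concave densities and uniform densities on convex bodies. They include the Gaussian-type and cylinder-type examples of [13]. Their optimal $L^1$ rates are $n^{-2/(D+4)}$, up to logarithms, and $n^{-2/(D+1)}$, respectively [3, 17].

A product set is described by $D$ subsets of the line. One might therefore expect a log-concave density to be estimable in the cut norm at the univariate rate $n^{-2/5}$. We show that, up to logarithms, this is true exactly when $D\le20$.

Our contributions are the following. Let
$$\gamma_D:=\frac{5D+18}{14(D+1)}=\frac5{14}+\frac{13}{14(D+1)}.$$

- We construct an estimator for convex bodies with cut-norm risk $\widetilde O(n^{-\gamma_D})$, and an estimator for log-concave densities with risk $\widetilde O(n^{-2/5}+n^{-\gamma_D})$. No smoothness of the density or of its support is assumed.
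- We prove matching minimax lower bounds. In particular, $5/14$ is the best exponent valid in all dimensions.
- We show that the same rates hold for estimating the Szemerédi error of all product partitions simultaneously.

## 2 Preliminaries

### 2.1 Notations

Let $I:=[0,1]$ and $[k]:=\{1,\dots,k\}$. The volume of a set $A$ is $|A|$. We fix $D\ge2$ and $B\ge2$, and take $n$ sufficiently large. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $D$ and $B$. The symbols $\widetilde O$, $\widetilde\Theta$ and $\lessapprox$ also hide powers of $\log n$. A number is *dyadic* if it is an integer power of $2$.

For $p\in\mathbb R^N$ and $\rho>0$, we use the tent kernel
$$\chi_{\rho,p}(q):=\rho^{-N}\prod_{d\in[N]}\big(1-|q_d-p_d|/\rho\big)_+,\qquad \int\chi_{\rho,p}(q)\,dp=1 .$$
The *gauge* of a convex body $K$ with $0$ in its interior is $q\mapsto\inf\{t>0:q\in tK\}$.

### 2.2 Density Estimation Problem

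Let $\mathcal F$ be the class of upper semicontinuous log-concave densities supported in $I^D$ and bounded by $B$. Let $\mathcal K\subset\mathcal F$ consist of the uniform densities on convex bodies in $I^D$ of volume at least $1/B$. For $\mathcal G\in\{\mathcal K,\mathcal F\}$, the minimax risk is
$$R_n(\mathcal G):=\inf_{\widehat f}\sup_{f^*\in\mathcal G}\mathrm E\|\widehat f-f^*\|_\square .$$

### 2.3 Szemerédi Partitions

Let $\mathcal S=\mathcal P_1\times\cdots\times\mathcal P_D$ be a product of finite measurable partitions of $I$. Let $g_{\mathcal S}$ be obtained by averaging $g$ on each cell. Following [13], $\mathcal S$ is an *$\alpha$-Szemerédi partition* for $f$ if $\|f-f_{\mathcal S}\|_\square\le\alpha$. This is weak regularity in the sense of Frieze and Kannan [9].

By multilinearity, $|\int g\prod_du_d(x_d)|\le\|g\|_\square$ whenever $0\le u_d\le1$. For complex $u_d$ with $|u_d|\le1$, the bound is $4^D\|g\|_\square$. It follows that
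$$\|g_{\mathcal S}\|_\square\le\|g\|_\square,\qquad \|g\|_\square\le\sup_{\mathcal S}\|g_{\mathcal S}\|_1\le k^D\|g\|_\square, \tag{1}$$
where the supremum is over partitions with at most $k\ge2$ parts per axis. Thus estimation in the cut norm is equivalent to estimating all such histograms of $f^*$ at once.

## 3 Cut-Norm Density Estimators

Both estimators locate the boundary with one half of the sample. They then match the empirical means of selected test functions on the other half.

### 3.1 Scales and Test Functions

Choose dyadic numbers $h\asymp n^{-1/(D+1)}$ and $\theta\asymp h^{(D-2)/14}$ with $\theta\le1$. Set
$$r:=h\theta^2,\qquad \ell:=h\theta^4,\qquad \epsilon:=h^2\theta^5\asymp n^{-\gamma_D}.$$
Then $\epsilon\le\ell\le\sqrt\epsilon\le r\le h$, and
$$\epsilon=\theta r^2=\theta\ell h\asymp\frac{h}{\sqrt{n\ell}},\qquad \frac r\epsilon\le\frac{r^3}{\epsilon^2}=\frac1\ell,\qquad r\ell\le\epsilon,\qquad h^{(D+3)/2}=o(\epsilon). \tag{2}$$

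Let $\mathcal U$ be the finite class of products $u(x)=\prod_du_d(x_d)$ of the following form. Each $u_d$ is continuous and piecewise linear with knots in $\epsilon\mathbb Z$. It takes values in $\{0,1\}$ at the knots and is constant on each side of $[-2,2]$. We also view $u$ as a function on $\mathbb R^{D+1}$ whose last factor is $1$.

Let $N\in\{D,D+1\}$. A *$\rho$-patch* is a set $P=R\cap\{q:y\cdot q=t\}\subset[-10,10]^N$, where $|y|=1$ and $R$ is an axis-parallel box with sides at most $2\rho$. We write
$$\langle u\rangle_P:=\rho^{1-N}\int_Pu,$$
the integral being with respect to surface measure. Let $d_1$ and $d_2$ index the largest and second largest of the $|y_d|$. We call $a:=|y_{d_2}|$ the *tilt* of $P$.

A *list* is a nonempty set $Z\subset\epsilon\mathbb Z\cap[-10,10]$ with at most $8(D+1)$ elements. The patch $P$ is *$Z$-admissible* if
$$\operatorname{dist}(q_{d_1},Z)\le(a+\rho)\log n\qquad\text{for all }q\in P.$$
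Thus a patch that is almost orthogonal to an axis must lie near one of a few prescribed heights. Tangent patches of a convex body have this property.

Although $\log\#\mathcal U\asymp1/\epsilon$, admissible patches distinguish far fewer functions.

**Lemma 1.** *Let $Z$ be a list, $\epsilon\le\rho\le1$ and $1/n\le\tau\le1$. Then $\mathcal U$ can be split into*
$$\exp\Big(\widetilde O\big(\rho^{-1}\tau^{-2}+\rho/\epsilon\big)\Big)$$
*classes so that $|\langle u-u'\rangle_P|\le\tau$ for all $u,u'$ in the same class and all $Z$-admissible $\rho$-patches $P$.*

Apply Lemma 1 with $N=D+1$ and $\tau=\epsilon/\rho^2$ for every dyadic $\rho\in[\sqrt\epsilon,r]$. Call two functions *$Z$-equivalent* if they share a class at all these scales. Let $\mathcal U_0$ contain the constant $1$ and one representative of every $Z$-equivalence class, for every list $Z$. There are $n^{O(1)}$ lists, so (2) gives
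$$\log\#\mathcal U_0\lessapprox1/\ell. \tag{3}$$

### 3.2 Estimator for Convex Bodies

Let $H$ be the convex hull of the first $\lfloor n/2\rfloor$ observations, and let $\mathbb P_n$ be the empirical measure of the others. Let $\mathcal F_H$ be the set of $f\in\mathcal F$ such that $f\ge n^{-3}$ on $H$ and
$$\int_{\operatorname{dist}(x,H)>\eta}f\le\eta^{-(D-1)/2}\,\frac{(\log n)^2}{n}\qquad\text{for }\eta\in\{h,h^2\}.$$
If a set of candidates below is empty, the estimator returns the uniform density on $I^D$.

Every $f\in\mathcal F_H$ has mass $\widetilde O(h^2)$ outside $H$. So if $\mathcal F_H\neq\emptyset$, then $|H|\ge1/(2B)$, and $H$ contains a ball of radius $\asymp1$. We move the origin to the center of such a ball and let $G$ be the gauge of $H$. For $f\in\mathcal F_H$,
$$\int_{G>1-t}f\lessapprox t\quad(t\ge h^2),\qquad \int_{\operatorname{dist}(x,H)>h}f\lessapprox\epsilon. \tag{4}$$

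We smooth test functions along $\partial H$. Let $\Sigma:=\{b:\operatorname{dist}(b,\partial H)\le2Dh\}$. For almost every $b$, obtain $\nu_b$ from $\nabla G(b)$ by moving each coordinate away from zero by $h$. Let $\kappa_b$ be the uniform distribution on $\{w\in[-\ell/2,\ell/2]^D:\nu_b\cdot w=0\}$, and define
$$\mathcal Tu(x):=\int_\Sigma\chi_{h,b}(x)\int u(x+w)\,\kappa_b(dw)\,db .$$
With $\Lambda:=\epsilon\mathbb Z\cap[1-h^2,1]$, put
$$\mathcal W_1:=\big\{\mathbb 1_{\{G>\lambda\}}\,\varphi:\ \lambda\in\Lambda,\ \varphi\in\mathcal U_0\cup\mathcal T\mathcal U\big\}.$$
The estimator $\widehat f^{\,C}$ minimizes, to within $1/n$,
$$\max_{\varphi\in\mathcal W_1}\Big|\int f\varphi-\mathbb P_n\varphi\Big| \tag{5}$$
over $f\in\mathcal K\cap\mathcal F_H$.

### 3.3 Estimator for Log-Concave Densities

A log-concave density must also be estimated inside $H$. For dyadic $t\in[h^2,1]$, let $\zeta_t:=\min\{1,(1-G)_+/t\}$, and set $\zeta_2:=0$. Let $k_t$ be the uniform density on $[-s_t,s_t]^D$, where $s_t:=\sqrt t\,n^{-1/5}$. Put
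$$\mathcal W_2:=\big\{(\zeta_t-\zeta_{2t})\,(k_t*u):\ t\in[h^2,1]\text{ dyadic},\ u\in\mathcal U\big\}.$$
The estimator $\widehat f^{\,L}$ minimizes (5), to within $1/n$, over $f\in\mathcal F_H$, with $\mathcal W_1\cup\mathcal W_2$ in place of $\mathcal W_1$.

## 4 Convergence Analysis

This section gives the rates of the two estimators and shows that they are optimal. The proofs are in the supplementary material.

### 4.1 Convergence Rate for Convex Bodies

Smoothing over length $\ell$, in a direction known only to accuracy $h$, can cause a bias of order $\ell h$. The key fact is that equivalent test functions have the same bias, up to the smaller order $\epsilon=\theta\ell h$.

**Lemma 2.** *For $f\in\mathcal F_H$ and $\lambda\in\Lambda$, there is a list $Z(f,\lambda)$ of at most $4(D+1)$ elements with the following property. If $u$ and $u'$ are $Z$-equivalent for some list $Z\supseteq Z(f,\lambda)$, then $\Delta:=u-u'$ satisfies*
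$$\Big|\int_{G>\lambda}f\,(\Delta-\mathcal T\Delta)\Big|\lessapprox\epsilon .$$

It therefore suffices to correct the bias on the small class $\mathcal U_0$.

**Theorem 1.** $\displaystyle\sup_{f^*\in\mathcal K}\mathrm E\|\widehat f^{\,C}-f^*\|_\square=\widetilde O(n^{-\gamma_D})$.

### 4.2 Convergence Rate for Log-Concave Densities

**Theorem 2.** $\displaystyle\sup_{f^*\in\mathcal F}\mathrm E\|\widehat f^{\,L}-f^*\|_\square=\widetilde O(n^{-2/5}+n^{-\gamma_D})$.

The first term comes from the interior of $H$ and the second from its boundary. By (1) and the triangle inequality, we obtain a guarantee for Szemerédi partitions.

**Corollary 1.** *For every product partition $\mathcal S$, including one chosen from the data,*
$$\Big|\,\|\widehat f-\widehat f_{\mathcal S}\|_\square-\|f^*-f^*_{\mathcal S}\|_\square\Big|\le2\|\widehat f-f^*\|_\square .$$
*Hence the Szemerédi errors of all product partitions are estimated simultaneously at the rates of Theorems 1 and 2.*

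### 4.3 Minimax Optimality

**Theorem 3.** *We have $R_n(\mathcal K)\gtrsim n^{-\gamma_D}$ and $R_n(\mathcal F)\gtrsim n^{-2/5}+n^{-\gamma_D}$.*

The inequality $\gamma_D<2/5$ is equivalent to $3D>62$. This gives the main result.

**Corollary 2.** *For all $D\ge2$,*
$$R_n(\mathcal K)=\widetilde\Theta\big(n^{-\frac{5D+18}{14(D+1)}}\big),\qquad R_n(\mathcal F)=\begin{cases}\widetilde\Theta(n^{-2/5}),&D\le20,\\[2pt] \widetilde\Theta\big(n^{-\frac{5D+18}{14(D+1)}}\big),&D\ge21.\end{cases}$$

### 4.4 Discussions

The exponent has the following informal explanation. A boundary cap of width $h$ and thickness $h^2$ contains $O(1)$ observations, so its slope is uncertain by $h$. A window of length $r$ on one axis can resolve $J=h/r$ of these slopes, and the surface can carry a separate hidden sign for each window and slope. The resulting $J/r$ signs produce a signal of size $r^2/\sqrt J$ in the cut norm. They must be read from a layer of mass $h^2$, where the noise is $\sqrt{(J/r)h^2/n}$. Equating signal and noise gives $n^{-\gamma_D}$.

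Each one-dimensional marginal of a log-concave density is log-concave, so it can be estimated in $L^1$ at rate $n^{-2/5}$ (see [5, 17]). From dimension 21 on, product sets are thus polynomially harder than marginals.

## 5 Comparison with Related Work

The $L^1$ theory of both classes is well understood. The convex hull attains the optimal rate for convex bodies [3, 16]. For log-concave densities, Kur, Dagan and Rakhlin [17] determined the rate up to logarithms, following [6, 14]. These results also bound the cut-norm risk, but their exponents vanish as $D$ grows.

Another benchmark is the regular histogram of mesh $s$. Its bias is $O(s)$, and a union bound over $2^{D/s}$ product sets gives stochastic error $O((ns)^{-1/2})$. This yields $n^{-1/3}$. Table 1 compares the exponents.

| Class | $L^1$, optimal | Cut norm, histogram bound | Cut norm, optimal |
|---|---|---|---|
| Convex bodies | $2/(D+1)$ | $1/3$ | $\gamma_D$ |
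| Log-concave | $2/(D+4)$ | $1/3$ | $\min\{2/5,\gamma_D\}$ |

*Table 1: Exponents of $1/n$. The last column exceeds both other columns, except for convex bodies with $D=2$, where it equals the $L^1$ exponent.*

Klopp and Verzelen [15] found optimal rates for graphon estimation in cut distance. In their model an adjacency matrix is observed, and the raw data are already optimal. In ours, the empirical measure is at cut distance $1$ from $f^*$.

The volume of a convex body, which is a single functional, can be estimated at rate $n^{-(D+3)/(2D+2)}$ [2, 10]. We take the idea of correcting the hull with a second sample from [10, 16], and the minimum distance principle from Yatracos [19]. The multiscale approximation by half-spaces is in the spirit of wedgelets [7]. Lemma 3 below is a matrix multiplicative weights argument of the kind used in [1, 12], and a related covering bound appears in [18]. We know of no earlier determination of cut-norm minimax rates for these density classes.

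## 6 Conclusion

We determined, up to logarithms, the minimax rates for convex bodies and log-concave densities in the norm that defines Szemerédi partitions. The exponents stay above $5/14$, and the univariate log-concave rate persists exactly up to dimension 20. Our estimators use the bound $B$, and we make no claim about their running time. Whether these rates are attainable in polynomial time, and whether the logarithms can be removed, remain open.

## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, *Online learning of quantum states*, NeurIPS, 2018.

[2] N. Baldin and M. Reiß, *Unbiased estimation of the volume of a convex body*, Stochastic Process. Appl. **126** (2016).

[3] I. Bárány and D. G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika **35** (1988).

[4] L. Devroye, *On arbitrarily slow rates of global convergence in density estimation*, Z. Wahrsch. Verw. Gebiete **62** (1983).

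[5] L. Devroye and G. Lugosi, *Combinatorial methods in density estimation*, Springer, 2001.

[6] I. Diakonikolas, D. M. Kane, and A. Stewart, *Learning multivariate log-concave distributions*, COLT, 2017.

[7] D. L. Donoho, *Wedgelets: nearly minimax estimation of edges*, Ann. Statist. **27** (1999).

[8] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974).

[9] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica **19** (1999).

[10] G. Gayraud, *Estimation of functionals of density support*, Math. Methods Statist. **6** (1997).

[11] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom. **2** (1987).

[12] E. Hazan, S. Kale, and S. Shalev-Shwartz, *Near-optimal algorithms for online matrix prediction*, COLT, 2012.

[13] M. Imaizumi, T. Maehara, and Y. Yoshida, *Statistically efficient estimation for non-smooth probability densities*, AISTATS, 2018.

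[14] A. K. H. Kim and R. J. Samworth, *Global rates of convergence in log-concave density estimation*, Ann. Statist. **44** (2016).

[15] O. Klopp and N. Verzelen, *Optimal graphon estimation in cut distance*, Probab. Theory Related Fields **174** (2019).

[16] A. P. Korostelev and A. B. Tsybakov, *Minimax theory of image reconstruction*, Springer, 1993.

[17] G. Kur, Y. Dagan, and A. Rakhlin, *Optimality of maximum likelihood for log-concave density estimation and bounded convex regression*, arXiv:1903.05315.

[18] Y.-K. Liu, *Universal low-rank matrix recovery from Pauli measurements*, NIPS, 2011.

[19] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. **13** (1985).

# Supplementary Material

## A Proof of Lemma 1

**Lemma 3.** *Let $V_1,\dots,V_L$ be Euclidean spaces of total dimension $M=n^{O(1)}$. Suppose that $n^{O(1)}$ bilinear forms of norm $O(1)$ are given, each on some $V_i\times V_j$ with $i\ne j$. For $0<\tau\le1$, the tuples $v=(v_1,\dots,v_L)$ with $|v_i|\le1$ can be split into $\exp(\widetilde O(L/\tau^2))$ classes, on each of which every form varies by at most $\tau$.*

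Linear forms are covered as well, by adjoining a fixed unit vector.

*Proof.* After rescaling, write each form as $v^\top Av$, where $A$ is symmetric, $A^2\preceq\Pi$, and $\Pi$ is the projection onto $V_i\oplus V_j$. For symmetric $S$, let $\Phi(S):=\operatorname{tr}e^S-v^\top Sv$. Considering the top eigenvalue of $S$ gives $\Phi\ge-L\log L$. If $E$ is symmetric with $\|E\|\le1$, the Golden–Thompson inequality gives
$$\Phi(S+E)-\Phi(S)\le\operatorname{tr}(Ee^S)-v^\top Ev+\operatorname{tr}(E^2e^S).$$
Start from $S=-(\log M)\,\mathrm{Id}$, where $\Phi\le1+L\log M$, and repeat the following.

- If $\operatorname{tr}(\Pi e^S)>6$ for some form, add $E=-\Pi/2$. This lowers $\Phi$ by at least $1/2$.
- Otherwise, if $|\operatorname{tr}(Ae^S)-v^\top Av|>\tau$ for some form, add $E=\pm\tau A/12$, with sign opposite to this difference. This lowers $\Phi$ by at least $\tau^2/12-6\tau^2/144=\tau^2/24$.

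The process stops after $\widetilde O(L/\tau^2)$ steps, each chosen from $n^{O(1)}$ possibilities. Tuples with the same final $S$ agree on every form to within $2\tau$. Adjusting $\tau$ by a constant finishes the proof. ∎

*Proof of Lemma 1.* It suffices to achieve accuracy $O(\tau)$. Functions in $\mathcal U$ are $O(1/\epsilon)$-Lipschitz. Hence $\langle u\rangle_P$ is determined to within $1/n$, uniformly in $u$, by the normal and the vertices of $P$ rounded to precision $n^{-O(1)}$. We may therefore restrict attention to $n^{O(1)}$ admissible patches.

We regard the restriction of $u_d$ to an interval, called a *window*, as a vector with the normalized $L^2$ norm. It has norm at most $1$ and lies in a space of dimension $n^{O(1)}$.

**Step 1: Fourier coefficients.** Choose $O(1/\rho)$ windows of length $4\rho$ so that every interval $W\subset[-10,10]$ of length at most $2\rho$ lies in one of them. The real and imaginary parts of
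$$\rho^{-1}\int_Wu_d(x)e^{-2\pi i\xi x}\,dx \tag{6}$$
are linear forms of norm $O(1)$ on that window. They are $n^{O(1)}$-Lipschitz in $\xi$ and in the endpoints of $W$. By integration by parts, they are also $O(1/(\rho\epsilon|\xi|))$. So $n^{O(1)}$ of them determine all the others to within $1/n$.

By Lemma 3, we can split $\mathcal U$ into $\exp(\widetilde O(\rho^{-1}\tau^{-2}))$ classes on which all the quantities (6) vary by $O(\tau)$. Refine the classes by recording all knot values within $3\rho\log n$ of $Z$. This multiplies their number by $\exp(\widetilde O(\rho/\epsilon))$.

Fix a class and a member $u^0$. Given $u$ in this class and a patch $P$, set
$$\tilde u:=u_{d_1}u_{d_2}\prod_{d\ne d_1,d_2}u^0_d.$$
We claim that
$$|\langle u-\tilde u\rangle_P|\lesssim\tau. \tag{7}$$
If $a=0$, the integral factorizes, and (6) with $\xi=0$ suffices.

If $a>0$, take $R=\prod_dR_d$ to be the smallest box containing $P$, so that $|R_{d_1}|\lesssim a\rho$. Fourier inversion gives
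$$\int_Pu=\int e^{2\pi i\xi t}\prod_d\widehat{u_d\mathbb 1_{R_d}}(\xi y_d)\,d\xi .$$
By Cauchy–Schwarz and Plancherel, the product of the factors $d_1,d_2$ has $L^1$ norm $\lesssim(a\rho)^{1/2}(\rho/a)^{1/2}=\rho$. Each of the other $N-2$ factors is $O(\rho)$, and it changes by $O(\tau\rho)$ when $u_d$ is replaced by $u_d^0$. This proves (7).

**Step 2: the remaining two factors.** Within the fixed class, $\langle\tilde u\rangle_P$ is bilinear in $(u_{d_1},u_{d_2})$. Consider surface measure on $P$ multiplied by $\rho^{1-N}$. Its $d_2$-marginal has density $O(1/\rho)$. If $a>0$, its $d_1$-marginal has density $O(1/(a\rho))$. These bounds follow by solving the equation of $P$ for $q_{d_1}$ and for $q_{d_2}$, respectively.

If $a\le\rho$, admissibility shows that $u_{d_1}$ has already been recorded on $P$. The form is then linear in $u_{d_2}$, with norm $O(1)$ on a window from Step 1.

If $a>\rho$, Cauchy–Schwarz shows that the form has norm $O(1)$ on a window of length $\asymp a\rho$ for $u_{d_1}$ and a window of length $4\rho$ for $u_{d_2}$. By admissibility, the first window lies within $O(a\log n)$ of $Z$. Thus $\widetilde O(1/\rho)$ windows suffice for each of the $O(\log n)$ dyadic ranges of $a$.

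Apply Lemma 3 again, with $L=\widetilde O(1/\rho)$, and combine the result with (7). ∎

## B Proof of Lemma 2

**Step 1: lifting to convex bodies.** Let $N=D+1$ and $q=(x,v)$. Define
$$K_1:=\{(x,v):v\le1,\ f(x)\ge n^{-5-v}\},\qquad K_2:=K_1\cap\{G(x)\le\lambda\}.$$
Both are convex bodies in $[-1,1]^D\times[-6,1]$ that contain $\lambda H\times[-1,1]$. Let $Z(f,\lambda)$ consist of the maxima and minima of all coordinates on $K_1$ and $K_2$, rounded to $\epsilon\mathbb Z$.

Put $m(q):=\min\{B,n^{-5-v}\}\log n$. Then $m\lessapprox1$, and $m$ changes by a bounded factor over distances $O(h)$. Also $\int m\mathbb 1_{K_1}dv=(f-n^{-6})_+$, so (4) gives
$$\int_{K_1\setminus K_2}m\lessapprox h^2. \tag{8}$$
Let $\psi_b(q):=m(q)\chi_{h,b}(x)$, and identify $w$ with $(w,0)$. We have $\int_\Sigma\chi_{h,b}(x)\,db=1$ whenever $x$ is within $h$ of $\partial H$. By (4), the integral in the lemma equals, up to $\widetilde O(\epsilon)$,
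$$\int_\Sigma db\int\kappa_b(dw)\int\psi_b\,(\mathbb 1_{K_1}-\mathbb 1_{K_2})\,\big(\Delta-\Delta(\cdot+w)\big)\,dq. \tag{9}$$
Near any given point, only a set of $b$ of volume $O(h^D)$ contributes. In the estimates below, integration over $b$ therefore cancels the factor $h^{-D}$ in $\psi_b$.

**Step 2: geometry.** Let $G_1,G_2$ be the gauges of $K_1,K_2$, and let $G_0(x,v):=G(x)/\lambda$. All three are convex, homogeneous and $O(1)$-Lipschitz. We have $G_2=\max\{G_0,G_1\}$. For $i=1,2$ and almost every $p$, we also have $\nabla G_i(p)\cdot p=G_i(p)$ and $|\nabla G_i(p)|\asymp1$.

For a large constant $C$, define
$$\Gamma:=G_2-G_1\ge0,\qquad S_i(\rho):=\{|G_i-1|\le C\rho\},\qquad S(\rho):=S_1(\rho)\cup S_2(\rho).$$
Let $\operatorname{osc}(p,\eta)$ be the sum, over $i=0,1,2$, of the diameter of the set of subgradients of $G_i$ on the ball of radius $C\eta$ about $p$. We claim that, for $\rho,\eta\le h$,
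$$\int_{S(\rho)}\operatorname{osc}(p,\eta)\,dp\lesssim\rho\eta,\qquad \int_{S(r)}m\min\{\Gamma,h\}\lessapprox rh^2,\qquad \int_{S(r)}m|\nabla\Gamma|\lessapprox rh. \tag{10}$$

For the first bound, subtract from $G_i$ its tangent at $p$. The result is nonnegative and convex, so on a cross-polytope it is at most the sum of its values at the vertices. For a larger constant $C'$, this gives
$$\operatorname{osc}(p,\eta)\lesssim\eta^{-1}\sum_{i,d}\big[G_i(p+C'\eta e_d)+G_i(p-C'\eta e_d)-2G_i(p)\big].$$
The second differences telescope, so $\operatorname{osc}(\cdot,\eta)$ has integral $O(\eta)$ over any fixed cube. By homogeneity, $\operatorname{osc}(p,\eta)\le\operatorname{osc}(tp,2\eta)$ for $1\le t\le2$. Each ray from the origin meets $S(\rho)$ in length $O(\rho)$. Integrating in polar coordinates gives the bound.

For the second bound, take $p\in S(r)$. Its ray meets $K_1\setminus K_2$ in a segment of length $\asymp\Gamma(p)$, with an endpoint within $O(r)$ of $p$. The integral of $m$ over this segment is $\gtrsim m(p)\min\{\Gamma(p),h\}$. Now use polar coordinates and (8).

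For the third bound, move a distance $h$ from $p$ in the direction $-\nabla\Gamma(p)$. Since $\Gamma\ge0$ and $|\nabla\Gamma|\lesssim1$, we obtain
$$|\nabla\Gamma(p)|\lesssim\min\{\Gamma(p),h\}/h+\operatorname{osc}(p,h).$$
The first two bounds then apply.

**Step 3: local estimates.** Let $\rho\le r$ be dyadic, and let $\Delta'$ be any translate of $\Delta$ by $O(\ell)$. A *weight of size $s$ at $p$* is a product $\omega$ of univariate functions, supported in $p+[-\rho,\rho]^N$, such that the total variations of its factors have product at most $s$. Such a weight is a signed mixture of indicators of sub-boxes, of total mass $O(s)$.

Suppose that $p$ is within $O(\rho)$ of $K_i$, that $|y|=1$, and that $\max_{q\in K_i}y\cdot q\le t+O(\rho)$. Then
$$\Big|\int_{y\cdot q=t}\omega\Delta'\Big|\lesssim s\,\epsilon\rho^{N-3}. \tag{11}$$
For $\rho<\sqrt\epsilon$, this follows from $|\Delta|\le1$. For $\rho\ge\sqrt\epsilon$, it follows from $Z$-equivalence once we check admissibility.

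Assume $y_{d_1}>0$, the other case being symmetric. Let $q^*$ maximize the coordinate $d_1$ on $K_i$. For $q$ in the patch, the inequality $y\cdot q^*\le y\cdot q+O(\rho)$ gives $q^*_{d_1}-q_{d_1}\lesssim a+\rho$. Proximity to $K_i$ gives $q_{d_1}-q^*_{d_1}\lesssim\rho$. Translation and rounding add only $O(\ell)=O(\rho)$. This proves (11).

Next, suppose that $p$ is within $O(\rho)$ of $K_i$, and that the half-spaces $\{y\cdot q\le1\}$ and $\{y'\cdot q\le1\}$ both contain $K_i$. Here $y,y'$ need not be unit vectors. Then
$$\Big|\int\omega\,\big(\mathbb 1_{\{y\cdot q\le1\}}-\mathbb 1_{\{y'\cdot q\le1\}}\big)\Delta'\Big|\lesssim s\,\epsilon\rho^{N-3}\big(|(y-y')\cdot p|+\rho|y-y'|\big). \tag{12}$$
Indeed, with $y_t:=(1-t)y+ty'$, the integral equals
$$\int_0^1\int_{y_t\cdot q=1}\omega\,\Delta'\,\frac{(y'-y)\cdot q}{|y_t|}\;dt .$$
We have $|y_t|\gtrsim1$ whenever the hyperplane meets the support of $\omega$. Expand $(y'-y)\cdot q$ about $p$ and apply (11) to each of the $N+1$ terms.

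Finally, let $\mathbb 1_{i,p}$ be the indicator of $\{q:\nabla G_i(p)\cdot q\le1\}$. If $p\notin S_i(\rho)$, then $\mathbb 1_{K_i}$ and all $\mathbb 1_{i,p'}$ with $|p'-p|_\infty\le2\rho$ equal the same constant on $p+[-\rho,\rho]^N$. For almost every $p\in[-9,9]^N$,
$$\Big|\int\omega\,\mathbb 1_{i,p}\,\Delta'\Big|\lesssim s\,\epsilon\rho^{N-3}\cdot\rho. \tag{13}$$
If $p\in S_i(\rho)$, slice parallel to the boundary of the half-space and use (11). Otherwise the indicator is constant, and we slice orthogonally to $(1,\dots,1)$. Such patches have constant tilt and are always admissible.

**Step 4: flattening the boundaries.** Define $F_{i,\rho}:=\int\chi_{\rho,p}\mathbb 1_{i,p}\,dp$. Then $\|F_{i,\epsilon}-\mathbb 1_{K_i}\|_1\lesssim\epsilon$, and
$$F_{i,\rho}-F_{i,\rho/2}=\iint\chi_{\rho,p}\,\chi_{\rho/2,p'}\,(\mathbb 1_{i,p}-\mathbb 1_{i,p'})\,dp'\,dp .$$
Only $p\in S_i(\rho)$ and $|p-p'|_\infty\le2\rho$ contribute. For $y=\nabla G_i(p)$ and $y'=\nabla G_i(p')$, we have
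$$(y-y')\cdot p\ge0\ge(y-y')\cdot p'.$$
So the last factor in (12) is $O(\rho\operatorname{osc}(p,\rho))$.

The weight $\psi_b\chi_{\rho,p}\chi_{\rho/2,p'}$ has size $\widetilde O(h^{-D}\rho^{-2N})$. After integrating over $p'$ and $b$, the contribution of $F_{i,\rho}-F_{i,\rho/2}$ to (9) is, by (10),
$$\lessapprox\epsilon\rho^{-3}\int_{S_i(\rho)}\rho\operatorname{osc}(p,\rho)\,dp\lesssim\epsilon .$$
Summing over dyadic $\rho\in(\epsilon,r]$, we may replace $\mathbb 1_{K_1}-\mathbb 1_{K_2}$ in (9) by $F:=F_{1,r}-F_{2,r}$, at a cost of $\widetilde O(\epsilon)$.

**Step 5: translating the flattened boundaries.** Integration by parts gives
$$\int\psi_bF\,\big(\Delta-\Delta(\cdot+w)\big)=\int_0^1\big\langle\partial_w(\psi_bF),\,\Delta(\cdot+tw)\big\rangle\,dt .$$
With $\delta_p:=\mathbb 1_{1,p}-\mathbb 1_{2,p}$, the derivative is the measure
$$\partial_w(\psi_bF)=\int\Big[(\partial_w\psi_b)\chi_{r,p}\,\delta_p+\psi_b(\partial_w\chi_{r,p})\,\delta_p+\psi_b\chi_{r,p}\,\partial_w\delta_p\Big]dp .$$
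We bound the contributions of the three terms to (9), using $\epsilon r^{-3}=\theta/r$.

*First term.* The function $(\partial_w\psi_b)\chi_{r,p}$ is a sum of $D$ weights of size $O((\ell/h)h^{-D}r^{-N}m(p))$. Only $p\in S(r)\cup(K_1\setminus K_2)$ contribute. If $p\in K_1\setminus K_2$ or $\Gamma(p)\ge r$, use (13). Otherwise $p$ is within $O(r)$ of $K_2$, and both half-spaces contain $K_2$. Then (12) applies, with last factor $\Gamma(p)+r|\nabla\Gamma(p)|$. By (8) and (10), the total is
$$\lesssim\frac\ell h\cdot\frac\theta r\Big(r\int_{K_1\setminus K_2}m+\int_{S(r)}m\,\big(\min\{\Gamma,r\}+r|\nabla\Gamma|\big)\Big)\lessapprox\theta\ell h=\epsilon .$$

*Second term.* Since $\int\partial_w\chi_{r,p}(q)\,dp=0$, we may replace each $\mathbb 1_{i,p}$ by $\mathbb 1_{i,p}-\mathbb 1_{K_i}$. On the support of $\chi_{r,p}$,
$$0\le G_i(q)-\nabla G_i(p)\cdot q\lesssim r\operatorname{osc}(p,r).$$
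So the two indicators differ there on a set of volume $O(r^N\operatorname{osc}(p,r))$, and only if $p\in S_i(r)$. Using $|\Delta|\le1$, the total is
$$\lessapprox\frac\ell r\int_{S(r)}\operatorname{osc}(p,r)\,dp\lesssim\ell r\le\epsilon .$$

*Third term.* The measure $\partial_w\mathbb 1_{i,p}$ is surface measure on the bounding hyperplane, multiplied by $-w\cdot\nabla G_i(p)/|\nabla G_i(p)|$. It meets the support of $\chi_{r,p}$ only if $p\in S_i(r)$.

For almost every $p$, either $\nabla G_2(p)=\nabla G_1(p)$, so that $\delta_p=0$, or $\nabla G_2(p)=\nabla G_0(p)$. In the second case, $w\perp\nu_b$ and $|\nu_b-\nabla G(b)|\lesssim h$ imply, for $i=1,2$ and every contributing $b$,
$$|w\cdot\nabla G_i(p)|\lesssim\ell\,\big(h+\operatorname{osc}(p,h)+|\nabla\Gamma(p)|\big).$$
By (11) and (10), the total is
$$\lesssim\frac{\theta\ell}r\int_{S(r)}m\,\big(h+\operatorname{osc}(\cdot,h)+|\nabla\Gamma|\big)\lessapprox\theta\ell h=\epsilon .$$
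This completes the proof. ∎

## C Proofs of Theorems 1 and 2

**Localization.** With probability at least $1-n^{-2}$, every observation satisfies $f^*(X_i)\ge n^{-3}$. Log-concavity then gives $f^*\ge n^{-3}$ on $H$.

By the $\varepsilon$-net theorem [11], with probability at least $1-1/n$, every open half-space disjoint from $H$ has probability $O(\log n/n)$. By Dudley's theorem [8], some intersection of $O(\eta^{-(D-1)/2})$ closed half-spaces contains $H$ and lies within distance $\eta$ of it. Hence $f^*\in\mathcal F_H$ with probability at least $1-2/n$. The loss is bounded, so we condition on a first half-sample for which this holds. Write $g:=\widehat f-f^*$.

**Reduction to $\mathcal U$.** Densities in $\mathcal F$ are bounded and unimodal along lines, so $\|g(\cdot+w)-g\|_1\lesssim|w|$. Let $k$ be the uniform density on $[-\epsilon/2,\epsilon/2]^D$. Average $k*g$ over the cubes of side $\epsilon$ centered at $\epsilon\mathbb Z^D$. The resulting step function is within $O(\epsilon)$ of $g$ in $L^1$. Its cut norm is attained on a product $T$ of unions of grid intervals, and $k*\mathbb 1_T\in\mathcal U$. Therefore
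$$\|g\|_\square\le\max_{u\in\mathcal U}\Big|\int gu\Big|+O(\epsilon). \tag{14}$$

**Stochastic error.** Let $\mathcal W$ be a finite class of functions bounded by $1$ and vanishing outside a set $A$. Suppose that its sup-norm entropy at radius $\tau$ is at most $L/\tau^2$ for $1/n\le\tau\le1$, where $L\ge1$. Distances in $L^2(\mathbb P_n)$ are at most $\sqrt{\mathbb P_n(A)}$ times sup-norm distances. Symmetrization, the entropy integral and Jensen's inequality give
$$\mathrm E\max_{\varphi\in\mathcal W}\Big|\mathbb P_n\varphi-\int f^*\varphi\Big|\lesssim\Big(\frac Ln\int_Af^*\Big)^{1/2}\log n+\frac1n. \tag{15}$$

Each value $\mathcal Tu(x)$ is a mixture, of total mass $O(1)$, of averages $\langle u\rangle_P$ over the $\ell$-patches $P=x+\operatorname{supp}\kappa_b$. Such a patch is within $O(h)$ of the point $b/G(b)$, at which $\nabla G(b)$ is an outer normal of $H$. Its tilt is comparable to $h$ plus the tilt of that normal. The argument for (11) then shows that $P$ is admissible for the list of rounded extreme coordinates of $H$.

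We have $\ell/\epsilon\le1/\ell$. Thus Lemma 1 with $N=D$ and $\rho=\ell$, together with (3), shows that $\mathcal W_1$ has entropy $\widetilde O(\ell^{-1}\tau^{-2})$. By (4), the bound (15) for $\mathcal W_1$ is
$$\widetilde O\big(h/\sqrt{n\ell}\big)=\widetilde O(\epsilon).$$

The factors of $k_t*u$ are $O(1/s_t)$-Lipschitz. So the part of $\mathcal W_2$ with index $t$ has entropy $O(1/(s_t\tau))$. It vanishes outside $\{G>1-2t\}$, and (15) gives $\widetilde O(\sqrt{t/(ns_t)})=\widetilde O(n^{-2/5})$. There are $O(\log n)$ values of $t$.

Let $\mathcal E$ be the maximum of $|\int g\varphi|$ over the test functions used by the estimator. Since $f^*$ is a candidate in (5), we conclude that
$$\mathrm E\,\mathcal E\lessapprox\epsilon\ \text{ for }\widehat f^{\,C},\qquad \mathrm E\,\mathcal E\lessapprox\epsilon+n^{-2/5}\ \text{ for }\widehat f^{\,L}. \tag{16}$$

**The boundary layer.** Fix $u\in\mathcal U$ and $\lambda\in\Lambda$. Let $u^0\in\mathcal U_0$ represent $u$ for the list $Z(\widehat f,\lambda)\cup Z(f^*,\lambda)$. With $\Delta=u-u^0$,
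$$u=u^0+\mathcal Tu-\mathcal Tu^0+(\Delta-\mathcal T\Delta).$$
Applying Lemma 2 to both $\widehat f$ and $f^*$ yields
$$\Big|\int_{G>\lambda}gu\Big|\le3\mathcal E+\widetilde O(\epsilon). \tag{17}$$
Rounding $\lambda$ costs $O(\epsilon)$, so (17) holds for all $\lambda\in[1-h^2,1]$.

*Proof of Theorem 1.* Here $g$ is constant on $H$. Since $1\in\mathcal U_0$,
$$\Big|\int_Hgu\Big|\le\Big|\int_Hg\Big|=\Big|\int_{G>1}g\Big|\le\mathcal E.$$
Combine this with (17) at $\lambda=1$, and then use (14) and (16). ∎

*Proof of Theorem 2.* We use the partition of unity
$$1=h^{-2}\int_{1-h^2}^1\mathbb 1_{\{G>\lambda\}}\,d\lambda+\sum_t(\zeta_t-\zeta_{2t}).$$
The first part is handled by (17).

For the second part, let $f\in\mathcal F_H$ and $V=-\log f$. This convex function has oscillation $O(\log n)$ on $H$. The body $H$ contains a ball of radius $\gtrsim1-G(x)$ about each interior point $x$. Hence $|\nabla V|\lessapprox1/(1-G)$, and so $\zeta_t|\nabla V|\lessapprox1/t$. In particular, $f\zeta_t$ is $\widetilde O(1/t)$-Lipschitz.

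On a chord of $H$, the function $\zeta_t$ is concave and $V$ is convex. Inside the chord, as measures,
$$(f\zeta_t)''\le f\,\big(2|V'||\zeta_t'|+\zeta_tV'^2\big)\lessapprox|V'|/t,$$
and $\int|V'|\lesssim\log n$. The two endpoints add mass $\widetilde O(1/t)$. The measure $(f\zeta_t)''$ has total mass zero on the line, so its total variation is $\widetilde O(1/t)$.

The same holds with $\zeta_{2t}$ in place of $\zeta_t$. The kernel $k_t$ is symmetric, so smoothing one coordinate at a time changes $f(\zeta_t-\zeta_{2t})$ by $\widetilde O(s_t^2/t)=\widetilde O(n^{-2/5})$ in $L^1$. Consequently,
$$\Big|\int g\,(\zeta_t-\zeta_{2t})\,u\Big|\le\mathcal E+\widetilde O(n^{-2/5}).$$
Sum over $t$, and use (14) and (16). ∎

## D Proof of Theorem 3

We first treat $\mathcal K$ with $D\ge3$. Put $J:=h/r=\theta^{-2}$. This integer tends to infinity, and $J^7\asymp h^{-(D-2)}$.

**Step 1: the prior.** Write points as $(x,y,z)\in I\times I^{D-2}\times I$. We use the bodies
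$$K=\{z\le z_0(x,y)+\psi(x,y)\},\qquad z_0:=0.9-\frac{x^2+|y|^2}{4D}.$$
Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac14,\frac14]$. On vectors, $\beta$ denotes the product over coordinates.

Divide $I^{D-1}$ into cubes $R$ of side $h$, with centers $(x_R,y_R)$. Put $\beta_R:=\beta(\frac{x-x_R}h)\beta(\frac{y-y_R}h)$. Divide the middle half of each $x$-interval of this grid into windows $W$ of length $r$, with centers $x_W$. Draw independent uniform signs $\sigma_{W,k}$ for all windows $W$ and all $k\in[J]$.

Given $\sigma$, choose $\psi$ independently on each cube $R$. With probability $1/2$, set $\psi=3ch^2\beta_R$. Otherwise draw $\alpha\in[0,1]$ and $k\in[J]$ uniformly and independently, put $\vartheta:=2\pi J^2\alpha$, and set
$$\psi=c\beta_R\big(\alpha h^2+2kr(x-x_R)\big)+\frac{cr^2}{2\pi}\cos\vartheta\;\beta\Big(\frac{2(y-y_R)}h\Big)\sum_W\sigma_{W,k}\,\beta\Big(\frac{x-x_W}r\Big).$$
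The second summand is supported where $\beta_R=1$. In all cases $|\psi|\le3ch^2\beta_R$, and the second derivatives of $\psi$ are $O(c)$. For a small constant $c$, the body $K$ is therefore convex with $|K|\ge1/2$. Thus $f^*:=\mathbb 1_K/|K|$ belongs to $\mathcal K$.

Since $\mathrm E\cos\vartheta=0$, the mean $\bar V:=\mathrm E[\,|K|\mid\sigma]$ does not depend on $\sigma$. Independence over the cubes gives
$$\mathrm E\|\bar Vf^*-\mathbb 1_K\|_1=\mathrm E\big||K|-\bar V\big|\lesssim h^{D+1}h^{-(D-1)/2}=o(\epsilon). \tag{18}$$

We give the statistician a Poisson process of intensity $4n$ on $K$. Except with exponentially small probability, it supplies $n$ independent uniform points. We may assume $\|\widehat f\|_\square\le2$, since otherwise the estimate $0$ is better. It therefore suffices to bound the Bayes risk in the Poisson model.

**Step 2: the signs cannot be recovered.** Given $\sigma$, the processes in the columns above different cubes are independent. In one column, take as reference the law under $\psi=3ch^2\beta_R$. The likelihood is
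$$L_\sigma=\mathrm E_\psi\big[e^{4n|A|}\,\mathbb 1\{\text{no observed point lies in }A\}\big],$$
where $A$ is the region between the random surface and the reference surface. We have $L_\sigma\ge1/2$ and $n|A|\lesssim nh^{D+1}\lesssim1$.

Flip one sign $\sigma_{W,k}$. This affects only the $h^{-(D-2)}$ columns above $W$. In each of them, it matters only when the slope index is $k$, which has probability at most $1/J$.

In that event, $n|A|$ changes by $O(nr^3h^{D-2})=O(J^{-3})$. The indicator changes only if an observed point lies between the two surfaces. For a fixed point, this confines $\alpha$ to an interval of length $O(J^{-2})$. Only points with $x\in W$ and $|z-z_0|\le3ch^2$ are relevant. Under the reference law, their number $Y$ is Poisson with mean $O(nrh^D)=O(1/J)$.

Thus $L_\sigma$ changes by $O(J^{-4}+J^{-3}Y)$. Since $L_\sigma\ge1/2$, the squared Hellinger distance in one column is
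$$O\big(J^{-8}+J^{-6}\,\mathrm EY^2\big)=O(J^{-7}).$$
The Hellinger affinity of the two full experiments is at least $(1-O(J^{-7}))^{h^{-(D-2)}}\gtrsim1$. So $\sigma_{W,k}$ has expected posterior variance $\gtrsim1$, even when all the other signs are revealed. If $\sigma'$ is an independent draw from the posterior given the data, then
$$\mathrm E(\sigma_{W,k}-\sigma'_{W,k})^2\gtrsim1. \tag{19}$$

Let $\Omega$ be the union of the middle halves of the windows, so that $|\Omega|=1/4$. On the middle half of $W$, define
$$S_\sigma(x):=\frac1J\sum_{k\in[J]}\sigma_{W,k}\,e^{4\pi ik(x-x_R)/r},$$
where $x_R$ is the center of the grid interval containing $W$. The exponentials are orthogonal there, so (19) gives $\mathrm E\|S_\sigma-S_{\sigma'}\|_{L^2(\Omega)}^2\gtrsim J^{-1}$.

Both $\sigma$ and $\sigma'$ are marginally uniform, so $\mathrm E\|S_\sigma-S_{\sigma'}\|_{L^4(\Omega)}^4\lesssim J^{-2}$. Hölder's inequality yields $\mathrm E\|S_\sigma-S_{\sigma'}\|_{L^1(\Omega)}\gtrsim J^{-1/2}$. By the triangle inequality, every estimator $\widehat S$ satisfies
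$$\mathrm E\|\widehat S-S_\sigma\|_{L^1(\Omega)}\gtrsim J^{-1/2}=\theta. \tag{20}$$

**Step 3: the cut norm detects the signs.** Let $\xi:=2\pi/(cr^2)$, and define
$$\mathcal Lg(x):=i\xi\iint g(x,y,z)\,e^{i\xi(z-z_0(x,y))}\,dy\,dz .$$
The exponential is a product of univariate functions, because $z_0$ is a sum of such functions. By duality in $x$ and Section 2.3,
$$\|\mathcal Lg\|_1\le4^D\xi\,\|g\|_\square .$$
Integrating in $z$ shows that $\mathcal L\mathbb 1_K$ differs by a known function from
$$\Psi(x):=\int e^{i\xi\psi(x,y)}\,dy.$$

Let $x$ lie in the middle half of $W$, and put $a:=\beta(2(y-y_R)/h)$. Wherever $\psi$ depends on $\sigma$,
$$e^{i\xi\psi}=e^{i\vartheta}\,e^{4\pi ik(x-x_R)/r}\,\big(\cos(a\cos\vartheta)+i\sigma_{W,k}\sin(a\cos\vartheta)\big).$$
The angle $\vartheta$ is uniform modulo $2\pi$, so
$$\mathrm E\big[e^{i\vartheta}\sin(a\cos\vartheta)\big]=\mathrm E\big[\cos\vartheta\,\sin(a\cos\vartheta)\big]\ge a/4.$$
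It follows that $\mathrm E[\Psi\mid\sigma]=\Psi_0+ic_1S_\sigma$ on $\Omega$, for a known function $\Psi_0$ and a constant $c_1>0$.

Given $\sigma$, the value $\Psi(x)$ is an average of $h^{-(D-2)}$ independent bounded variables. Its standard deviation is thus $O(h^{(D-2)/2})=O(\theta^7)$.

Subtracting the known functions from $\mathcal L(\bar V\widehat f)$ and dividing by $ic_1$ now gives an estimator $\widehat S$. By (18) and (20),
$$\theta\lesssim r^{-2}\big(\mathrm E\|\widehat f-f^*\|_\square+o(\epsilon)\big)+\theta^7 .$$
Since $\epsilon=\theta r^2$ and $\theta\to0$, we conclude that $R_n(\mathcal K)\gtrsim\epsilon\asymp n^{-\gamma_D}$.

**Step 4: the remaining cases.** For $D=2$, choose $\psi=0$ or $\psi=3ch^2\beta_R$ on each interval $R$, independently and with equal probabilities. Each bump has area $O(1/n)$, so its presence is misjudged with probability $\gtrsim1$. The first marginal of $\mathbb 1_K$, which is $z_0+\psi$, therefore has Bayes risk $\gtrsim h^2\asymp\epsilon$ in $L^1$. The cut norm dominates half the $L^1$ norm of a marginal, and (18) still holds. Hence $R_n(\mathcal K)\gtrsim\epsilon$.

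Finally, $R_n(\mathcal F)\ge R_n(\mathcal K)$. The bound $R_n(\mathcal F)\gtrsim n^{-2/5}$ is the classical univariate one, applied to densities depending only on $x_1$. To see it, divide $I$ into intervals of length $s\asymp n^{-1/5}$ with centers $t_j$, and take
$$\tfrac{13}{12}-\big(x_1-\tfrac12\big)^2+cs^2\sum_j\pm\beta'\Big(\frac{x_1-t_j}s\Big).$$
For small $c$, these are concave densities with values in $[1/2,2]$. Flipping one sign gives $L^1$ distance $\asymp s^3$ and squared Hellinger distance $O(s^5)=O(1/n)$. Assouad's lemma gives $L^1$ risk $\gtrsim s^2$ for the first marginal, and hence cut-norm risk $\gtrsim n^{-2/5}$. ∎
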